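# A BOUND ON THE GAP CLOSED BY A LIMITED NUMBER OF KNAPSACK FACETS IN 0-1 PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Mazzola showed that the convex hull of a multidimensional knapsack problem can be generated from facets of aggregated knapsack constraints, and he suggested using some of these facets to narrow the integrality gap. We bound how far a limited number of them can narrow it. For each $0<\varepsilon\le1$ there is a $\delta>0$ such that the following holds for every 0-1 program with objective $cx$, $m$ rows ($m$ large) and at most $\exp(m^\delta)$ variables. Let $x^*$ be a point of the unit cube whose fractional coordinates lie in $[m^{-\delta},1-m^{-\delta}]$, and whose slack in each row is at least $m^\varepsilon$ times the largest absolute coefficient of that row. Then no derivation of size at most $\exp(m^\delta)$ proves an upper bound below $cx^*-m^\varepsilon\|c\|_\infty$. The derivation may branch on general disjunctions and may use arbitrary cuts from up to $m^\delta$ aggregated rows. We deduce lower bounds of $\exp(n^{\Omega(1)})$ on the size of such derivations for an explicit packing problem in $n$ variables, and for random multidimensional knapsack problems with unit profits and between $2n$ and $n^2$ rows.

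## 1. Introduction

The subject of this paper is the program

$$\text{(MKP)}\qquad \max\ cx\quad\text{subject to}\quad a^ix\le a^i_0\ \ (i=1,\dots,m),\qquad x\in\{0,1\}^n .$$

With nonnegative data this is the multidimensional knapsack problem, although our results need no restriction on signs. Let $R$ be the feasible set of its linear programming relaxation.

Mazzola [18] gave a finite procedure for generating the convex hull of the feasible 0-1 points. Each step forms nonnegative combinations of the inequalities at hand and generates the facets of the resulting knapsack polytopes. This operation was later studied as the knapsack closure [11] and the aggregation closure [3]. It is at least as strong as Chvátal's closure, so $O(n^2)$ steps suffice [8]. A single step, however, may produce exponentially many facets. The practical proposal in [18] was to add only some of them, so as to bring the value of the relaxation nearer to the optimum. We ask how much can be achieved in this way.

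**Definition.** An *$s$-row derivation* of $cx\le z$ is a rooted tree with a polytope $R_v$ at each node $v$, the root carrying $R$, such that

i) each inner node has one child or two, each child's polytope is obtained by adding one inequality, and the polytopes of two siblings are disjoint;

ii) at each inner node $v$ there are at most $s$ inequalities valid for $R_v$, the *premises*, such that every 0-1 point satisfying them satisfies the added inequality of some child;

iii) at each leaf $v$, the inequality $cx\le z$ is valid for $R_v$.

Its *size* $N$ is the number of nodes.

A sequence of facets from Mazzola's procedure is a path with $s=1$. So is any sequence of Chvátal cuts or lifted cover inequalities. Split cuts are covered by $s=2$, and branching on $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$ with integral $(\pi,\pi_0)$ needs no premise. Neither the coefficients nor the work needed to find or verify a cut is restricted.

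Call $x^*\in[0,1]^n$ *$t$-balanced* if its fractional coordinates lie in $[1/t,1-1/t]$. Call it *$K$-deep* if

$$a^ix^*\le a^i_0-K\|a^i\|_\infty\qquad(i=1,\dots,m).$$

For a knapsack problem this means that every row has room for $K$ more items of the largest size. Our main result, Theorem 1, takes integers $p\ge1$ and $t\ge\max\{t_0,\log N,\log n,s,p\}$, where $t_0$ is an absolute constant. It states that every $t$-balanced, $K$-deep point satisfies

$$z\ \ge\ cx^*-K\|c\|_\infty,\qquad\text{where } K=m^{1/p}\,t^{2p+105}. \tag{1}$$

In particular, suppose that $N$ and $n$ are quasi-polynomial in $m$ and that $s$ is fixed. Against half-integral solutions, the cuts are then worth at most $m^{o(1)}$ items per row. Integrality itself can cost on the order of $\sqrt m$ items per row.

Lower bounds on the *rank* of these cuts are known. Bodur et al. [3] bound it in terms of the logarithm of the integrality gap, and Dash and Dubey [7] obtain linear rank. As for size, Chvátal [5] and Gu, Nemhauser and Savelsbergh [14] proved exponential bounds for knapsack problems under restricted families of cuts. The counting arguments of [6] and [9] need exponentially many rows to give an exponential bound. For cuts as general as ours, the size bounds known to us come from monotone circuits and related communication arguments. They apply to specially constructed systems [20], [10] and to random formulas [12], [16], and Gläser and Pfetsch [13] extended this method to general branching. By contrast, (1) holds for every constraint matrix.

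Our proof is geometric. We construct nested convex subsets of $R$, each of which passes through a smaller part of the derivation than the one before. Each is large in a Gaussian sense and lies in an affine space that contains a 0-1 point.

Several ingredients are borrowed. Our measure of largeness is an analogue of Gurvits's capacity [15]. Proposition 1(iv) compares halfspace depth with the Cramér transform, as in [4]. Our short integer relations come from the pigeonhole argument used by Beck [1], and the rounding along them follows Beck and Fiala [2].

The construction and the proof of (1) occupy the next section. Section 3 draws consequences, including a weaker bound that needs no balance assumption, and gives examples.

## 2. A Procedure for Generating Nested Cells

Logarithms are natural. Throughout this section $p\ge1$ and $t\ge\max\{t_0,\log N,\log n,s,p\}$ are integers, and $t_0$ is large enough for the numerical estimates. Put

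$$\kappa=t^4,\quad \rho=t^{25},\quad \omega=t^{65},\quad \tau=t^{70},\quad \beta=t^{-3},\quad \Lambda=20^t,\quad T=t^{2p+104},$$

$$B=\{u\in\mathbb R^n \mid \|u\|_2\le\rho,\ \|u\|_1\le\tau\}.$$

We write $\max f(S)$ for $\max\{fu\mid u\in S\}$.

Let $E$ be a finite-dimensional space with a Euclidean norm $\|\cdot\|$, that is, a norm given by an inner product. Let $\|\cdot\|^*$ be the dual norm and $\gamma$ the standard Gaussian measure. The *capacity* of a closed convex set $D\subseteq E$ is

$$\operatorname{cap}D=\inf_f\int_De^{fu}\,d\gamma(u),$$

where $f$ ranges over the linear functionals. It is at most 1, and it is positive only if $0$ is interior to $D$. The capacity of a section of $D$ by a subspace is computed within that subspace. We shall use Prékopa's theorem [19] that marginals of log-concave functions are log-concave.

**Proposition 1.** *Let $\operatorname{cap}D=e^{-d}>0$.*

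*i) Intersecting $D$ with a subspace does not decrease its capacity.*

*ii) If $f\ne0$ and $fu\le\|f\|^*/3$ on $D$, then $\operatorname{cap}(D\cap\ker f)\ge e\cdot\operatorname{cap}D$.*

*iii) Adding a positive semidefinite form to $\|\cdot\|^2$ does not decrease the capacity.*

*iv) Every closed halfspace $H$ containing $0$ has $\gamma(D\cap H)\ge e^{-d}/(6(d+1))$.*

**Proof.** For i) it suffices to treat a hyperplane $E_1$, with unit normal $\nu$ and Gaussian measure $\gamma_1$. Given a functional $w$ on $E_1$, let $\Phi(\xi)$ be the integral of $e^{wu}\,d\gamma_1(u)$ over $\{u\in E_1\mid u+\xi\nu\in D\}$. This function is log-concave and positive near $0$, so $\Phi(\xi)\le\Phi(0)e^{\lambda\xi}$ for some $\lambda$. Extending $w$ by $w\nu=\mu-\lambda$ gives

$$\operatorname{cap}D\le\frac{\Phi(0)}{\sqrt{2\pi}}\int_{\{\Phi>0\}}e^{\mu\xi-\xi^2/2}\,d\xi .$$

Taking $\mu=0$ and the infimum over $w$ proves i). In ii) the integral extends only over $\xi\le1/3$. With $\mu=3$ the right side is at most $\Phi(0)e/(3\sqrt{2\pi})<\Phi(0)/e$.

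For iii), write the added form as $\|Lu\|_2^2$ with $L:E\to\mathbb R^k$. The set $D\times\mathbb R^k$ has the same capacity as $D$. Intersect it with the graph of $L$ and apply i).

For iv), we may take $H=\{fu\ge0\}$. The function $\Gamma(\xi)=\gamma(D\cap\{fu\ge\xi\})$ is log-concave, and it is positive and strictly decreasing near $0$. Write $\Gamma(0)=e^{-\Delta}$. After scaling $f$ we have $\Gamma(\xi)\le\min\{1,e^{-\Delta-\xi}\}$. Hence, for $0<\mu<1$,

$$e^{-d}\le\int\mu e^{\mu\xi}\,\Gamma(\xi)\,d\xi\le\frac{e^{-\mu\Delta}}{1-\mu}.$$

We may assume $\Delta>1$ and take $\mu=1-1/\Delta$. Then $\Delta\le d+1+\log\Delta$. This gives first $\Delta\le2d+2$, and then $\Delta\le d+\log(6(d+1))$. ||

The next result supplies a set $Z$ with two properties. At little cost in capacity we may move the origin to any point of $Z$, or impose any $N$ inequalities valid for $Z$.

**Proposition 2.** *Let $D$ be compact and convex with $\operatorname{cap}D=e^{-d}>0$, and put $\eta=e^{-d}/(12N(d+1))$. There is a compact convex set $Z$ containing $0$ such that*

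*i) every $w\in Z$ satisfies $\operatorname{cap}(D-w)\ge\eta$ and $\|w\|^2\le2\log(1/\eta)$;*

*ii) the intersection of $D$ with at most $N$ closed halfspaces containing $Z$ has capacity at least $\eta$.*

**Proof.** Let

$$Z=\Big\{w\ \Big|\ \int_De^{f(u-w)}d\gamma(u)\ge\eta\text{ for all }f\Big\}.$$

This is an intersection of closed halfspaces, and it contains $0$. The Gaussian density at $u-w$ is the density at $u$ multiplied by $\exp(\langle w,u-w\rangle+\|w\|^2/2)$. Thus $1\ge\operatorname{cap}(D-w)\ge\eta e^{\|w\|^2/2}$ for $w\in Z$, which proves i).

Suppose that a closed halfspace $H$ has $\gamma(D\setminus H)\ge\eta$. By Jensen's inequality the Gaussian barycenter of $D\setminus H$ belongs to $Z$, so $H$ does not contain $Z$. The halfspaces in ii) therefore remove measure at most $N\eta$. By Proposition 1(iv), what remains has measure at least $2N\eta-N\eta\ge\eta$ in every set $\{fu\ge0\}$, and $e^{fu}\ge1$ there. ||

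We turn to integrality. A *frame* is a pair $(F,G)$, where $F\subseteq\{1,\dots,n\}$ and $G$ is an integer matrix with $n$ columns, at most $19t^2$ rows, and entries of absolute value at most $\Lambda$. A *relation* is a nonzero $r\in\{0,\pm1\}^n$ with $Gr=0$ whose support lies in $F$ and has at most $\kappa$ elements. The *space* of the frame is the real span of its relations.

Since $2^\kappa>(2\kappa\Lambda+1)^{19t^2}$, any $\kappa$ columns of $G$ have two distinct subsets with the same sum. Therefore

$$\text{every $\kappa$-element subset of $F$ contains the support of a relation.}\tag{2}$$

A set $X\subseteq F\setminus\{k\}$ *blocks* the index $k\in F$ if it meets the support of every relation with $r_k=1$. The frame is *robust* if no index is blocked by a set of at most $\omega$ elements.

**Proposition 3.** *Any frame can be made robust by deleting at most $\kappa(\omega+1)$ indices from $F$.*

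**Proof.** Delete blocked indices one at a time, recording for each a blocking set of size at most $\omega$. Suppose that $\kappa(\omega+1)$ deletions occur. Going through them in order, we can select $\kappa$ indices, none of which lies in the blocking set of an earlier selected one. By (2) they support a relation. When the first index of its support was deleted, this relation was still available and missed that index's blocking set. This is a contradiction. ||

**Proposition 4.** *Let $(F,G)$ be a frame with space $E$. Let $y\in[0,1]^n$ and $J\subseteq F$, and let $\mathcal L$ be a set of at most $e^{2t}$ vectors. There is a $y'\in[0,1]^n\cap(y+E)$ which differs from $y$ only in fractional coordinates of $y$ indexed by $J$, has fewer than $\kappa$ fractional coordinates in $J$, and satisfies $|f(y'-y)|\le\kappa^2\|f\|_2$ for all $f\in\mathcal L$.*

**Proof.** Suppose that $n'\ge\kappa$ fractional coordinates remain in $J$. By (2) they carry $\lfloor n'/\kappa\rfloor$ relations with disjoint supports. Along each relation move to one of the two ends of the segment lying in the cube, independently and with mean displacement zero. Such a round makes at least $n'/(2\kappa)$ coordinates integral, so there are at most $2\kappa t$ rounds.

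The move along $r$ changes $fy$ by at most $|fr|$, and in each round $\sum_r(fr)^2\le\kappa\|f\|_2^2$. Hoeffding's lemma, applied round by round, gives

$$\mathbb E\exp\big(\theta f(y'-y)\big)\le\exp\big(\theta^2\kappa^2t\|f\|_2^2\big).$$

The required bound thus fails for a given $f$ with probability at most $2\exp(-t^7/4)$, and a union bound completes the proof. ||

We now show that equations can be added to a robust frame without losing all the 0-1 points of the affine space.

**Proposition 5.** *Let $(F,G)$ be a robust frame with space $E$, and let $(F,G')$ be a frame obtained by appending rows to $G$. Let $q\in[0,1]^n$ be such that $q+E$ contains a 0-1 point, and put*

$$E_q=\{u\in E\mid u_k=0\text{ whenever }q_k\in\{0,1\}\}.$$

*Let $X\subseteq F$ have at most $t^{64}$ elements, with $\beta\le q_k\le1-\beta$ for $k\in F\setminus X$. Let $\mathcal L$ be a set of at most $e^{2t}$ vectors. Then there are a robust frame $(F',G')$, with $F'\subseteq F\setminus X$ and space $E'$, and a point $g'\in[0,1]^n\cap(q+E_q)$ such that*

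*i) $g'+E'$ contains a 0-1 point;*

*ii) $\|g'-q\|_1\le\tau$, and $|g'_k-q_k|\le\beta$ for $k\in F'$;*

*iii) $|f(g'-q)|\le\max f(B\cap E_q)$ for all $f\in\mathcal L$.*

Observe that $E'\subseteq E_q\cap\ker G'$.

**Proof.** Congruences are modulo $E$ unless otherwise stated. We prepare two devices.

*Spreading.* Let a forbidden set of at most $\omega/2$ indices be given. For each $k\in F$, robustness yields $t^{30}$ relations $r$ with $r_k=1$ such that the vectors $e_k-r$ have disjoint supports missing the forbidden set. Their average is congruent to $e_k$. Hence every $v$ supported in $F$ is congruent to a vector $\tilde v$ which is supported in $F$, vanishes on the forbidden set, and satisfies

$$\|\tilde v\|_1\le\kappa\|v\|_1,\qquad\|\tilde v\|_\infty\le t^{-30}\|v\|_1. \tag{3}$$

*Switches.* Let $I\subseteq F$ be a maximal set supporting no relation, so that $|I|<\kappa$. Define a linear map $\Pi$ by $\Pi e_k=e_k$ for $k\in I$ and $\Pi e_k=e_k-r$ for $k\in F\setminus I$, where $r$ is a relation on $I\cup\{k\}$ with $r_k=1$. Then $\Pi$ is integral, $\Pi u\equiv u$, and $\|\Pi u\|_1\le\kappa\|u\|_1$.

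Suppose that an integer vector $y$ supported in $F$ is congruent to some $u$ with $\|u\|_1\le2\kappa$. Then $\Pi y-\Pi u=\sum_l\mu_l\Pi r^l$ for fewer than $\kappa$ relations $r^l$. The integer vector $\Pi y-\sum_l\lfloor\mu_l\rfloor\Pi r^l$ is supported in $I$ and congruent to $y$. Its $\ell_1$-norm is at most $2\kappa^2+\kappa^3\le2\kappa^3$.

For each $k\in I$ and each sign, choose $2\kappa^3$ vectors $\pm(e_k-r)$, where $r$ is a relation with $r_k=1$. By robustness, all of these can be chosen with disjoint supports missing $X$. Call them *switches*, and let $U$ be the union of their supports, so that $|U|\le4\kappa^5$. Since a switch is congruent to $\pm e_k$, every $y$ as above is congruent to a sum of distinct switches.

Let the *base setting* on $U$ be $0$ where a switch has entry $1$, and $1$ where it has entry $-1$. Adding distinct switches to the base setting leaves it a 0-1 vector.

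We now construct $g'$. Let $v$ be the vector supported in $U$ for which $q+v$ has the base setting. Spread it with forbidden set $X\cup U$, and put $q^1=q+v-\tilde v$. By (3), $\|\tilde v\|_\infty\le\beta/2$, so $q^1\in[0,1]^n\cap(q+E)$. Apply Proposition 3 to $(F\setminus(X\cup U),G')$ to obtain $(F',G')$. The set $J=F\setminus F'$ has at most $2t^{69}$ elements.

By convex duality, each $f\in\mathcal L$ agrees on $E_q$ with a sum $f'+f''$ such that

$$\rho\|f'\|_2+\tau\|f''\|_\infty=\max f(B\cap E_q). \tag{4}$$

Apply Proposition 4 to $q^1$ with the frame $(F,G)$, the set $J\setminus U$ and the vectors $f'$, obtaining $q^2$. Apply it again to $q^2$ with the frame $(F',G')$ and the set $F'$, obtaining $q^3\in q^2+E'$. Rounding the remaining fractional coordinates gives a 0-1 point

$$y^1=q^3+u+u',$$

where $u$ is supported in $J\setminus U$, $u'$ is supported in $F'$, and both have $\ell_1$-norm at most $\kappa$.

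Let $y^0$ be a 0-1 point of $q+E$. The integer vector $y^0-y^1$ is congruent to $-u-u'$, and hence to a sum $\zeta$ of distinct switches. Since $y^1$ has the base setting on $U$, the point $y^1+\zeta$ is a 0-1 point of $q+E$. Spread $u'$ in the robust frame $(F',G')$, so that $\tilde u'-u'\in E'$, and put

$$g'=q^2+u+\tilde u'+\zeta .$$

Then $g'-(y^1+\zeta)\in E'$. This proves i) and shows that $g'\in q+E$.

On $J$ the point $g'$ equals $y^1+\zeta$. On $F'$ it equals $q-\tilde v+\tilde u'$, which is within $\beta$ of $q$ in each coordinate. The integral coordinates of $q$ in $F$ lie in $X$ and have not been changed. Thus $g'\in[0,1]^n\cap(q+E_q)$. Also $\|g'-q\|_1\le|J|+\|\tilde v\|_1+\|\tilde u'\|_1\le\tau$, which gives ii).

Finally,

$$g'-q=(q^2-q^1)+(v-\tilde v+u+\tilde u'+\zeta),$$

and the second term has $\ell_1$-norm at most $5\kappa^6$. So $|f'(g'-q)|\le(\kappa^2+5\kappa^6)\|f'\|_2\le\rho\|f'\|_2$. Together with ii) and (4), this gives iii). ||

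We can now define the sets to be generated. Fix a $t$-balanced point $x^*$ and finitely many rows $a^i$ with $\|a^i\|_\infty=1$. A *cell of stage $j$*, where $0\le j\le6t$, is a set

$$C=\{x\in[0,1]^n\cap(g+E)\cap W\mid a^ix\le h_i\text{ for all }i\}.$$

Here $g\in[0,1]^n$ is its *center*, $E$ is the space of a robust frame $(F,G)$, and $W$ is a polyhedron given by at most $jN$ inequalities. The cell is equipped with a Euclidean norm $\|\cdot\|$ on $\mathbb R^n$ and a compact convex set $D\subseteq E$. We require the following.

(C1) The space $g+E$ contains a 0-1 point. For $k\in F$, the coordinate $x_k^*$ is fractional and $|g_k-x_k^*|\le2j\beta$.

(C2) The slacks $\lambda_i=h_i-a^ig$ are positive, and $\sum_i(T/\lambda_i)^p\le\frac12+\frac{j}{12t}$.

(C3) $\|u\|_2^2\le\|u\|^2\le\|u\|_2^2+\dfrac{j\,\|u\|_1^2}{6t\tau^2}$ for all $u$.

(C4) The set $D$ has $\ell_2$-diameter at most $2n$ and contains $\{u\in E\mid\|u\|\le1/4\}$. If $G$ has $k(G)$ rows, then $\operatorname{cap}D\ge\exp(k(G)-1-3tj)$.

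(C5) $g+\sigma_jD\subseteq W$, where $\sigma_j=t^{27}-56\rho j>0$.

In particular $g\in C$. The procedure takes a cell of stage $j<6t$ together with either a vector $\ell$ or a polyhedron $Q$ given by at most $N$ inequalities.

### A Procedure for Refining a Cell

**Step 0.** Add to $\|u\|^2$ the form

$$\frac1{6t\tau^2}\sum_i(T/\lambda_i)^p(a^iu)^2, \tag{5}$$

and use the new norm from now on. Obtain $Z\subseteq E$ from Proposition 2, write $\sigma=\sigma_{j+1}$, and put

$$Y=g+\sigma Z+4(B\cap E),$$
$$C^-=\{x\in[0,1]^n\cap(g+E)\mid a^ix\le h_i-\beta\lambda_i\text{ for all }i\}.$$

**Step 1.** Define $x$, $\ell$, $D_1$, $W'$ and $h'$ as follows.

a) If the input is a vector $\ell$, put $x=g$, $D_1=D$, $W'=W$ and $h'=h$.

b) If the input is $Q$ and some $x\in Y\cap C^-$ violates an inequality $\ell y\le\ell_0$ of $Q$, write $x=g+\sigma w+u$ with $w\in Z$ and $u\in4(B\cap E)$. Put $D_1=D-w$, $W'=W$ and $h'=h$.

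c) Otherwise $Y\cap C^-\subseteq Q$. For each inequality of $Q$ that is violated somewhere in $C^-$, separate $Y$ from the convex set of violating points of $C^-$. This gives a vector $f$, not vanishing on $E$, with $fy\ge\max f(Y)$ at all these points. Form $W'$ from $W$ by adding, for each such $f$, the inequality

$$fy\le fg+\sigma\max f(Z)+3\max f(B\cap E). \tag{6}$$

Form $D_1$ from $D$ by adding the inequalities $fu\le\max f(Z)$. Put $x=g$, $\ell=0$ and $h_i'=h_i-\beta\lambda_i$.

**Step 2.** Let $q$ maximize $\ell$ over $[0,1]^n\cap(x+2(B\cap E))$. Set $E_1=E_q$.

**Step 3.** To *freeze* a vector $f$ with $\|f\|_2=1$, append the row $\lfloor\Lambda f\rfloor$ to $G$ and intersect $E_1$ with the kernel of that row.

a) If the $\ell_2$-projection $\bar\ell$ of $\ell$ on $E_q$ is nonzero, freeze $\bar\ell/\|\bar\ell\|_2$.

b) While $D_1$ does not contain $\{u\in E_1\mid\|u\|\le1/4\}$, choose $f\in E_1$ with $\|f\|_2=1$ and $fu\le\|f\|^*/4$ on $D_1\cap E_1$, and freeze it. The dual norm is taken in the current $E_1$.

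Call the resulting matrix $G'$.

**Step 4.** Apply Proposition 5 with $X=\{k\in F\mid|q_k-g_k|>\beta\}$, and with $\mathcal L$ consisting of $\ell$ and the normals of the inequalities of $W'$. Put $D'=D_1\cap E'$. Return the set $C'$ defined by $g'$, $(F',G')$, $W'$ and $h'$.

**Proposition 6.** *The procedure returns a cell $C'\subseteq C$ of stage $j+1$ with $g'+E'\subseteq g+E$. On input $Q$, the cell $C'$ is contained in $Q$ or disjoint from $Q$. On input $\ell$, we have $\ell y\ge\ell g$ for every $y\in[0,1]^n\cap(g'+E')$.*

**Proof.** By (C2) the weights $(T/\lambda_i)^p$ sum to at most 1, so the new norm satisfies (C3) for stage $j+1$. By Proposition 1(iii), (C4) survives the change of norm. We have $\|u\|\le2\rho$ on $B$, and therefore $7(B\cap E)\subseteq56\rho D$. Now (C5) gives $g+\sigma D+7(B\cap E)\subseteq W$. It follows, using (6) in case c), that in all three cases

$$x+\sigma D_1+3(B\cap E)\subseteq W'. \tag{7}$$

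*The capacity.* We have $d=-\log\operatorname{cap}D\le19t^2$, so $12N(d+1)\le e^{2t}$. By Proposition 2, Step 1 loses a factor of at most $e^{2t}$ in capacity, and $\|w\|\le7t$ on $Z$. Consequently

$$\|x-g\|\le t^{29},\qquad\|q-g\|_2\le t^{29}. \tag{8}$$

Steps 2 and 3a) add at most one row. They do not decrease the capacity of the section $D_1\cap E_1$.

In Step 3b) put $\bar f=\lfloor\Lambda f\rfloor/\Lambda$, so that $\|\bar f-f\|_2\le\sqrt n/\Lambda$. By (C3), $\|f\|^*\ge1/\sqrt{n+1}$ and $\|\bar f\|^*\ge\|f\|^*-\sqrt n/\Lambda$. The set $D_1$ contains $0$ and has diameter at most $2n$. Since $\Lambda\ge40n^2$, on $D_1\cap E_1$ we obtain

$$\bar fu\le\tfrac14\|f\|^*+2n^{3/2}/\Lambda\le\tfrac13\|\bar f\|^* .$$

By Proposition 1(ii), each row added in Step 3b) multiplies the capacity by at least $e$. At the end of Step 3, therefore,

$$1\ge\operatorname{cap}(D_1\cap E_1)\ge\exp\big(k(G')-1-3t(j+1)\big).$$

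In particular $k(G')\le19t^2$, so $(F,G')$ is a frame.

*The rounding.* By (8), $|X|\le t^{58}/\beta^2=t^{64}$. For $k\in F\setminus X$ we have $|q_k-x_k^*|\le(2j+1)\beta$, so $\beta\le q_k\le1-\beta$ because $x^*$ is $t$-balanced. Also $q+E=g+E$ and $|\mathcal L|\le6tN+1\le e^{2t}$. Thus Proposition 5 applies, and its parts i) and ii) give (C1). Since $E'\subseteq E_1$, Proposition 1(i) gives (C4).

By (7), $q+\sigma D_1+(B\cap E)\subseteq W'$. Part iii), applied to each inequality of $W'$, gives $g'+\sigma D_1\subseteq W'$, and hence (C5).

*The slacks.* All $\lambda_i$ are at least $T$, and

$$|a^i(g'-x)|\le\|g'-x\|_1\le3\tau\le\beta\lambda_i/2 .$$

Call row $i$ *heavy* if $a^i(x-g)>\beta\lambda_i$. This can happen only in case b). A row that is not heavy has new slack at least $(1-2\beta)\lambda_i$. A heavy row has new slack at least $\beta\lambda_i/2$, because $x\in C^-$. By (5) and (8),

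$$\sum_{i\text{ heavy}}(T/\lambda_i)^p\le\frac{6t\tau^2\,t^{58}}{(\beta T)^2}=6t^{-4p-3}.$$

Since $p\le t$ and $2/\beta\le t^4$, the sum in (C2) increases by at most

$$(1-2\beta)^{-p}-1+(2/\beta)^p\cdot6t^{-4p-3}\ \le\ 4t^{-2}+6t^{-3}\ \le\ \frac1{12t}.$$

This proves (C2). So $C'$ is a cell, and the two inclusions hold by construction.

*The position of the cell.* In case c), the inequalities (6) exclude every point of $C^-\setminus Q$, because $\max f(B\cap E)>0$. Since $C'\subseteq C^-$, we have $C'\subseteq Q$.

In cases a) and b) it suffices to show that $\ell y\ge\ell x$ on $[0,1]^n\cap(g'+E')$. Put $\mu=\max\ell(B\cap E_q)$, and note that $\mu\ge\|\bar\ell\|_2/\sqrt n$. If $u\in2(B\cap E_q)$, then $(1-\theta)q+\theta(x+u)$ is feasible in Step 2 for small $\theta>0$. Hence $\ell q\ge\ell x+2\mu$. Proposition 5(iii) now gives $\ell g'\ge\ell x+\mu$.

Let $y\in[0,1]^n\cap(g'+E')$. The vector $y-g'$ lies in $E_q$ and has $\ell_2$-norm at most $\sqrt n$. If $\bar\ell\ne0$, it is annihilated by the row added in Step 3a). In either event

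$$|\ell(y-g')|\le\|\bar\ell\|_2\,n/\Lambda\le\mu,$$

and so $\ell y\ge\ell x$. ||

We are now in a position to prove the main result.

**Theorem 1.** *There is an absolute constant $t_0$ with the following property. Suppose that $cx\le z$ has an $s$-row derivation of size $N$ for (MKP). Let $p\ge1$ and $t\ge\max\{t_0,\log N,\log n,s,p\}$ be integers, and let $K\ge m^{1/p}t^{2p+105}$. Then every $t$-balanced, $K$-deep point $x^*$ satisfies*

$$z\ge cx^*-K\|c\|_\infty .$$

**Proof.** Suppose not. To the rows of (MKP) add

$$-cx\le-cx^*+K\|c\|_\infty .$$

Discard zero rows and scale the others so that $\|a^i\|_\infty=1$. Every slack at $x^*$ is then at least $K\ge(2m+2)^{1/p}T$.

Take $g=x^*$, and let $F$ be the set of its fractional coordinates. Let $G$ have no rows, let $W=\mathbb R^n$, and let the $h_i$ be the right-hand sides. Use the norm $\|\cdot\|_2$, and let $D$ be the ball of radius $n$ in $E=\mathbb R^F$. The frame is robust because each $e_k$ with $k\in F$ is a relation. By symmetry $\operatorname{cap}D=\gamma(D)\ge1/2$. We thus have a cell of stage $0$, and it is contained in $R\cap\{cx>z\}$.

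For $y\in R$, let $v(y)$ be the deepest node whose polytope contains $y$. It is unique because siblings have disjoint polytopes. We maintain a connected set $S$ of nodes which contains $v(y)$ for every $y$ in the current cell. Initially $S$ is the whole tree.

Suppose that $|S|\ge2$. Since degrees are at most three, some edge divides $S$ into two parts, each of size at most $3|S|/4$. Let $w$ be the lower end of this edge, and let $Q$ be defined by the inequalities added on the path from the root to $w$. A point $y\in R$ lies in $Q$ exactly when $v(y)$ lies in the subtree rooted at $w$. Refining the cell with input $Q$ therefore lets us replace $S$ by one of the two parts. After at most $4t$ refinements, $S$ consists of a single node $v$.

The cell is nonempty and lies in $R_v\cap\{cx>z\}$, so $v$ is not a leaf. Every point of the cell satisfies the premises at $v$ and violates the added inequality of each child. The cell is thus contained in at most $s+2$ halfspaces, open or closed. By condition ii) in the definition of a derivation, these halfspaces have no 0-1 point in common.

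Write each halfspace as $\ell y\ge\ell_0$ or $\ell y>\ell_0$, and refine with each of these vectors $\ell$ in turn. This is permitted because $4t+s+2\le6t$. The current center always lies in all the halfspaces. By Proposition 6, the final set $[0,1]^n\cap(g+E)$ lies in all of them as well. By (C1) it contains a 0-1 point, which is a contradiction. ||

## 3. Properties of Short Derivations

We first put the parameters of Theorem 1 in a more convenient form.

**Corollary 1.1.** *Fix $0<\varepsilon\le1$, put $\delta=\varepsilon^2/300$, and let $m$ be sufficiently large in terms of $\varepsilon$. Suppose that $cx\le z$ has an $s$-row derivation of size $N$, where $\log N$, $\log n$ and $s$ are at most $m^\delta$. Then $z\ge cx^*-m^\varepsilon\|c\|_\infty$ for every $m^\delta$-balanced, $m^\varepsilon$-deep point $x^*$.*

**Proof.** Take $p=\lceil2/\varepsilon\rceil$ and $t=\lceil m^\delta\rceil$. Since $2p+105\le111/\varepsilon$, we have $m^{1/p}t^{2p+105}=O(m^{0.87\varepsilon})$. ||

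If $\log N$, $\log n$ and $s$ are polylogarithmic in $m$ and $x^*$ is half-integral, we may instead take $p$ near $\sqrt{\log m/\log\log m}$. Theorem 1 then applies with $K=\exp(O(\sqrt{\log m\,\log\log m}))$.

The balance assumption can be removed at the price of a larger $K$. Let $z_{LP}(K)$ be the maximum of $cx$ over all $K$-deep points of the cube, or $-\infty$ if there are none.

**Corollary 1.2.** *Let $m$ be sufficiently large. Suppose that $cx\le z$ has an $s$-row derivation of size $N$, where $\log N$, $\log n$ and $s$ are at most $m^{0.001}$. Then*

$$z\ge z_{LP}(K)-K\|c\|_\infty\qquad\text{for }K=m^{0.499}. \tag{9}$$

**Proof.** A vertex attaining $z_{LP}(K)$ has at most $m$ fractional coordinates. Let $t=\lceil m^{0.002}\rceil$, and round each of them to an adjacent multiple of $1/t$, independently and without bias. By Hoeffding's inequality, with positive probability each row and the objective change by at most $\sqrt{m\log m}/t=o(K)$ times their largest absolute coefficient. The rounded point is then $t$-balanced and $(K/2)$-deep, and its value is at least $z_{LP}(K)-(K/2)\|c\|_\infty$. Apply Theorem 1 with $p=4$ and $K/2$, noting that $m^{1/4}t^{113}=O(m^{0.476})$. ||

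The rounding theorems of [22] and [17] show that the integer optimum satisfies (9) with $K=O(\sqrt m)$. Our first example shows that this order is needed. Thus the loss from integrality can exceed anything that a short derivation is able to establish.

In Examples 1 and 2 we fix $0<\varepsilon<1/2$, put $\delta=\varepsilon^2/4800$, and take $n$ large. We use Corollary 1.1 with $\varepsilon/4$ in place of $\varepsilon$, so that $K=m^{\varepsilon/4}\le n^{\varepsilon/2}$.

**Example 1.** Let $H$ be a Hadamard matrix of order $n$ whose first row consists of ones. Maximize $\sum_jx_j$ subject to the $2(n-1)$ packing constraints

$$\sum_{j:\,H_{ij}=1}x_j\le\frac n4,\qquad\sum_{j:\,H_{ij}=-1}x_j\le\frac n4\qquad(i=2,\dots,n).$$

The relaxation has value $n/2$. A feasible 0-1 point of value $n/2-\Delta$ satisfies $|(Hx)_i|\le\Delta$ for $i\ge2$. By orthogonality,

$$\frac{n^2}{4}-\Delta^2=\sum_{i\ge2}(Hx)_i^2\le(n-1)\Delta^2 .$$

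The integer optimum is therefore at most $n/2-\sqrt n/2$.

The point $(\frac12-\frac{2K}n)\mathbf 1$ is $K$-deep and has value $n/2-2K$, and $3K<n^\varepsilon$. Hence every derivation of the much weaker bound

$$\sum_jx_j\le n/2-n^\varepsilon \tag{10}$$

with $s\le n^\delta$ has size greater than $\exp(n^\delta)$. In particular, Mazzola's procedure reaches the convex hull of this problem in $O(n^2)$ steps, but it must use $\exp(n^{\Omega(1)})$ facets to obtain even (10).

The next example shows that this behavior also occurs for random data.

**Example 2.** Let $2n\le m\le n^2$, let the $a^i_j$ be independent and uniform on $[0,1]$, and put $a^i_0=\frac12\sum_ja^i_j$. We again maximize $\sum_jx_j$. The point $\frac12\mathbf 1$ shows that the relaxation has value at least $n/2$.

Fix a 0-1 point $x$ of value at least $n/2-\sqrt n/20$. The variable $a^ix-a^i_0$ has mean at least $-\sqrt n/40$ and variance $n/48$, and its centered distribution does not depend on $x$. By the central limit theorem, it is nonpositive with probability less than $0.6$. The probability that any such point is feasible is therefore at most $2^n(0.6)^{2n}=(0.72)^n$.

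With probability tending to one, every row also has sum at least $n/3$. The point $(\frac12-\frac{3K}n)\mathbf 1$ is then $K$-deep, and $4K<n^\varepsilon$. Thus, with probability tending to one, the optimum is less than $n/2-\sqrt n/20$, while every derivation of (10) with $s\le n^\delta$ has size greater than $\exp(n^\delta)$.

Proofs of infeasibility correspond to $c=0$ and $z=-1$. They lead to our last example.

**Example 3.** Let $\varepsilon$ and $\delta$ be as in Corollary 1.1. Let $H$ be any $m\times n$ matrix with entries in $[-1,1]$, where $m$ is large and $\log n\le m^\delta$. Consider the system

$$\big|\big(H(x-\tfrac12\mathbf 1)\big)_i\big|\le(2m)^\varepsilon\qquad(i=1,\dots,m).$$

The center of the cube is $(2m)^\varepsilon$-deep. Hence every proof of infeasibility with $s\le m^\delta$ has size greater than $\exp(m^\delta)$. In other words, no such matrix has a short derivation showing that its discrepancy exceeds a fixed positive power of $m$. This applies, for instance, to Roth's bound $\Omega(n^{1/4})$ for arithmetic progressions [21].

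We have not tried to optimize the exponents. Some dependence of $K$ on $N$ is necessary: complete enumeration solves Example 1 with fewer than $2^{n+1}$ nodes, so $K$ must be allowed to grow at least as fast as $\sqrt{\log N}$. We do not know whether Theorem 1 holds with $K$ polynomial in $\log(mnN)$ and $s$. Nor do we know whether the balance assumption can be dropped without the loss incurred in Corollary 1.2.
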